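\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\dist}{\operatorname{dist}}

\title{Cyclic Control of Arbitrary Convex Polyhedral Formations:\\ Explicit Gains, Contraction Rates, and Sensing Requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies linear formation control of single-integrator robots that measure relative positions in a common orientation. The target is prescribed up to translation and signed scale, and must remain at rest once reached. Singh, Schmerling and Pavone showed that cyclic pursuit on a tree of regular faces converges to a polyhedral target if a global matrix inequality holds. We give closed-form cyclic gains for which the inequality holds for every convex polyhedron, with sensing along edges only. The contraction rate is at least a multiple of the algebraic connectivity of the edge graph, with a factor that depends only on the face shapes and on the ratio of an outer to an inner radius. For meshes with $n$ vertices, bounded radius ratio, and well-shaped faces of comparable size, the rate has order $1/n$. This order is optimal among linear laws with bounded gains that sense within faces, whereas the tree-based laws with bounded gains have rate $O(1/n^2)$. Finally, we characterize the sensing graphs that admit a convergent linear law, for every target with distinct points if the graph is undirected, and for almost every target if it is directed. In three dimensions, an undirected graph qualifies exactly when it is connected and has at most four end blocks.
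\end{abstract}

\section{Introduction}

Teams of robots that inspect, film or measure an object often need to surround it. The natural formations for such tasks are polyhedral, and the natural measurements are those between robots joined by an edge. One would like a simple feedback law that uses only these measurements, converges from all initial conditions, and slows down as little as possible when the team grows.

Cyclic pursuit is a classical source of such laws for regular polygons \cite{MBF,PF,RS}. Singh, Schmerling and Pavone \cite{SSP} carried it to three dimensions by superposing symmetric cyclic controllers on a tree of regular faces that covers all vertices. Their Polyhedron Convergence theorem states that the robots converge to the target, up to translation and scale, \emph{if} the projected Jacobian of the closed loop is negative definite. This hypothesis involves the whole formation and has to be tested for each solid and each choice of gains. The theorem does not cover irregular faces and does not estimate the rate.

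Other linear methods require more links or solve a different problem. The bearing Laplacian has the desired kernel exactly when the framework is infinitesimally bearing rigid \cite{ZZ}. This already fails for the edges of a cube, because all boxes aligned with it have the same edge directions. The element-based law of Cao and Xie \cite{CX} reaches the same target set, but in three dimensions it uses a complex of fully connected tetrahedra. Complex Laplacians \cite{LWHF} and the matrix-valued constraints of He and Jing \cite{HJ1} work on 2-rooted graphs. They leave rotations or axis-wise scalings free and need a separately computed stabilizing matrix. He and Jing also construct positive semidefinite weights from triangles \cite{HJ2}, again with axis-wise scalings free, and treat chordless cycles under a sign condition on the coordinates. Symmetry constraints need only a spanning tree, but use positions relative to a common origin \cite{MZ}. To our knowledge, no earlier work gives a contracting law on the edges of a general convex polyhedron that leaves exactly translation and scale free.

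This paper makes four contributions. First, we construct cyclic gains in closed form for any convex polygon, and show that their superposition is contracting for every convex polyhedron, and more generally for every connected mesh of convex faces (Theorem~\ref{thm:main}). The regularity of the faces, the tree, and the matrix hypothesis of \cite{SSP} are all removed. For the original controller, we also show that the hypothesis is automatic when the gains do not increase with the look-ahead index. Second, for convex and star-shaped surfaces we bound the rate from below by the algebraic connectivity, with a factor that depends on the face shapes and a radius ratio but not on the number $n$ of robots (Theorem~\ref{thm:rate}). Third, on uniform meshes we show that the rate has order $1/n$, that no linear law with bounded gains and sensing within faces has a better order, and that the laws of \cite{SSP} lose at least another factor of order $n$ (Theorem~\ref{thm:opt}). Fourth, we drop convexity and determine which sensing graphs admit any convergent linear law, for all targets with distinct points in the undirected case and almost all targets in the directed case (Theorem~\ref{thm:graph}). The condition is strictly weaker than being 2-rooted. Throughout, as in the polyhedral part of \cite{SSP}, the robots are single integrators with a common orientation, and the control vanishes on the target.

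Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:planar} treats a single polygon, and Section~\ref{sec:poly} treats polyhedra and their rates. Section~\ref{sec:ext} covers size control and general sensing graphs, and Section~\ref{sec:concl} concludes.

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Notation}

The robots form the set $\V=\{1,\dots,n\}$ and obey $\dot x_i=u_i$, with $x_i\in\R^3$. Stacked vectors carry no index. The target $p$ consists of $n\ge2$ distinct points, and the \emph{formation subspace} is
\[
\M=\{x:\ x_i=sp_i+c\ \text{ for all } i,\ \text{ for some } s\in\R,\ c\in\R^3\}.
\]
We call its elements \emph{homothets} of $p$. As in \cite{SSP}, the scale $s$ may be zero or negative. The orthogonal projection onto $\M$ is $\Pi$. For an undirected graph, $\lambda_2$ is the second smallest eigenvalue of its unweighted Laplacian.

\subsection{Linear Laws and Partial Contraction}

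A sensing graph $\G$ assigns to robot $i$ the set $\N_i$ of other robots that it observes. A \emph{linear law} on $\G$ is
\[
u_i=\sum_{j\in\N_i}K_{ij}(x_j-x_i),\qquad\text{or}\qquad u=-\LL x,
\]
with constant matrices $K_{ij}$ such that $\LL\M=\{0\}$. Its \emph{gain} is $\kappa=\max\|K_{ij}\|$, in the operator norm. It is \emph{symmetric} if $\LL=\LL^T$. Its \emph{contraction rate} is
\[
\Lambda=\min\{x^T\LL x:\ x\perp\M,\ |x|=1\}.
\]
The error $\varepsilon=x-\Pi x$ satisfies $\frac{d}{dt}|\varepsilon|^2=-2\varepsilon^T\LL\varepsilon$, and hence
\begin{equation}\label{eq:contr}
\dist(x(t),\M)\le e^{-\Lambda t}\dist(x(0),\M).
\end{equation}
If $V$ has full row rank and kernel $\M$, then $\Lambda>0$ says that the symmetric part of $-V\LL V^T$ is negative definite. This is the partial contraction condition of \cite{PS}, and it is the hypothesis made in \cite{SSP}.

\subsection{The Area Form}

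Let $[v,v']$ be the determinant of two vectors in an oriented plane. For closed polygons $y,z$ with the same number of vertices, put
\begin{equation}\label{eq:area}
\A(z,y)=\sum_j\Big[\frac{z_j+z_{j+1}}2,\ y_{j+1}-y_j\Big],\qquad \A(y)=\A(y,y)=\sum_j[y_j,y_{j+1}].
\end{equation}
This form is translation invariant, and it is symmetric by summation by parts. The number $\A(y)$ is twice the signed area of $y$. The following is a form of Minkowski's mixed area inequality.

\begin{lemma}[Signature of the Area Form \cite{BG,Fil}]\label{lem:sig}
Let $w_1,\dots,w_N$ be the successive side vectors of a counterclockwise convex polygon with $N$ vertices. Consider the closed polygons $y$, modulo translation, with $y_{j+1}-y_j\in\R w_j$ for all $j$. On this space of dimension $N-2$, the form $\A$ has signature $(1,N-3)$. Consequently, for $y,z$ in the space with $\A(z)>0$,
\[
\A(y)\le \A(z,y)^2/\A(z),
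\]
with equality only if $y$ is a multiple of $z$.
\end{lemma}

\subsection{Generic Choices in Subspaces}

Three classical results are used in Section~\ref{sec:ext} only.

\begin{theorem}[Rado \cite{Rado}]\label{thm:rado}
Given subspaces $X_1,\dots,X_l$ of $\R^N$, one can choose linearly independent vectors $v_j\in X_j$ if and only if $\dim\sum_{j\in I}X_j\ge|I|$ for all $I\subseteq\{1,\dots,l\}$.
\end{theorem}

\begin{theorem}[Lov\'asz \cite{Lov}; see also \cite{RW}]\label{thm:lov}
Given nonzero subspaces $X_1,\dots,X_l$ of $\R^N$, for almost every $p\in\R^N$,
\[
\dim\sum_j(X_j\cap p^\perp)=\min\sum_k\Big(\dim\sum_{j\in I_k}X_j-1\Big),
\]
where the minimum is over the partitions $\{I_k\}$ of $\{1,\dots,l\}$.
\end{theorem}

\begin{theorem}[Fisher and Fuller \cite{FF,Bal}]\label{thm:ff}
If all leading principal minors of a real square matrix $M$ are nonzero, there is a real diagonal matrix $\Gamma$ such that all eigenvalues of $\Gamma M$ are positive.
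\end{theorem}

\section{Convex Planar Formations}\label{sec:planar}

\subsection{Problem Setup}

Let $F$ be a convex polygon in $\R^3$ with unit normal $\nu$ and vertices $p_1,\dots,p_q$, listed counterclockwise about $\nu$. Indices are taken modulo $q$. To compute the gains of $F$, translate it so that $\sum p_i=0$. Write $\Omega v=\nu\times v$ and $[v,v']=(\Omega v)^Tv'$. The bracket ignores normal components, so $\A(x)$ is defined for every configuration $x$. Put
\[
e_i=p_{i+1}-p_i,\qquad m_i=\frac{p_i+p_{i+1}}2,\qquad a_i=[m_i,e_i],\qquad a^\circ=\sum_{i=1}^q\frac{[e_{i-1},e_i]}{a_{i-1}a_i}.
\]
By convexity, $a_i>0$ and $a^\circ>0$. In particular $e_i,m_i,\nu$ is a basis, and the sides of any configuration decompose uniquely as
\begin{equation}\label{eq:decomp}
x_{i+1}-x_i=\alpha_ie_i+\beta_im_i+\zeta_i\nu .
\end{equation}
Here $\alpha_i$ is the scale seen on side $i$, while $\beta_i$ and $\zeta_i$ measure its error in direction. The configuration is a homothet of $F$ exactly when $\beta=\zeta=0$ and all $\alpha_i$ agree.

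The difficulty is to penalize differences among the $\alpha_i$. A term such as $(\alpha_i-\alpha_{i-1})^2$ would couple robots $i-1$ and $i+1$, which need not observe each other. The signed area couples only adjacent robots, and the next lemma shows that it can serve instead. Its proof is in the appendix.

\begin{lemma}[Area Inequality]\label{lem:area}
For every $x\in\R^{3q}$,
\begin{equation}\label{eq:ineq}
\A(x)\le\sum_ia_i\alpha_i^2+\frac1{a^\circ}\Big(\sum_i\beta_i\Big)^2 .
\end{equation}
If $\beta=0$ and equality holds, then all $\alpha_i$ agree.
\end{lemma}

\subsection{Cyclic Controller}

With $\gamma=2q/a^\circ$, define
\begin{equation}\label{eq:gains}
H_i=\frac{(\Omega m_i)(\Omega m_i)^T}{a_i}+\gamma\,\frac{(\Omega e_i)(\Omega e_i)^T}{a_i^2}+\nu\nu^T,\qquad G_i=H_i-\tfrac12\Omega ,
\end{equation}
and let
\begin{equation}\label{eq:face}
u_i^F=G_i(x_{i+1}-x_i)+G_{i-1}^T(x_{i-1}-x_i).
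\end{equation}
This has the form of the symmetric cyclic controller of \cite{RS,SSP} with horizon one, with $G_i$ in place of a rotation. The gains do not change when $F$ is rescaled. For a square, $H_i=\operatorname{diag}(2,\frac12,1)$ in the orthonormal frame along $m_i,e_i,\nu$.

\begin{theorem}[Polygon Convergence]\label{thm:polygon}
The law \eqref{eq:face} equals $-\frac12\nabla Q_F$, where
\[
Q_F(x)=\sum_i\big(a_i\alpha_i^2+\gamma\beta_i^2+\zeta_i^2\big)-\A(x).
\]
The quadratic form $Q_F$ is nonnegative and vanishes exactly on the homothets of $F$. Hence every trajectory converges exponentially to a homothet of $F$.
\end{theorem}

\begin{proof}
By \eqref{eq:decomp}, the $i$th summand equals $(x_{i+1}-x_i)^TH_i(x_{i+1}-x_i)$. Also $\nabla_{x_i}\A=\Omega(x_{i-1}-x_{i+1})$. These two facts give the gradient formula. Since $(\sum\beta_i)^2\le q\sum\beta_i^2$, Lemma~\ref{lem:area} yields
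\[
Q_F(x)\ge\frac\gamma2\sum_i\beta_i^2+\sum_i\zeta_i^2 .
\]
If $Q_F(x)=0$, then $\beta=\zeta=0$ and \eqref{eq:ineq} is an equality, so $x$ is a homothet. Conversely, a homothet with scale $s$ has $\A(x)=s^2\sum a_i$, so $Q_F(x)=0$.
\end{proof}

\begin{remark}[Related Constructions]
A weighted Dirichlet energy minus an area is familiar as the discrete conformal energy \cite{PP}. The anisotropic weights \eqref{eq:gains} adapt this idea to a prescribed polygon without using diagonals. Izmestiev \cite{Izm} used mixed volumes to construct a matrix on the edge graph of a polytope, but that matrix is indefinite.
\end{remark}

\section{Polyhedral Formations}\label{sec:poly}

\subsection{Polyhedral Control Law}

\begin{definition}[Mesh]
A \emph{mesh} for $p$ is a finite set of convex planar polygons, called faces, whose vertices together are $p_1,\dots,p_n$. Any two faces must be joined by a chain of faces in which consecutive members share a side. The sides form the \emph{edge graph}.
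\end{definition}

The faces of any convex polyhedron form a mesh, and so does any tree of polygons considered in \cite{SSP}. Following the superposition used there, each robot adds the contributions of its faces:
\begin{equation}\label{eq:law}
u_i=\sum_{F\ni i}u_i^F .
\end{equation}

\begin{theorem}[Polyhedron Convergence]\label{thm:main}
For every mesh, and in particular for every convex polyhedron, \eqref{eq:law} is a symmetric linear law on the edge graph with $\Lambda>0$. Every trajectory converges to the homothet nearest to its initial state:
\[
|x(t)-\Pi x(0)|\le e^{-\Lambda t}\,|x(0)-\Pi x(0)| .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:polygon}, $\LL$ is the symmetric matrix of $\sum_FQ_F$. It is positive semidefinite, and $\LL x=0$ exactly when each face has $s_F,c_F$ with $x_i=s_Fp_i+c_F$ on its vertices. Two distinct points determine $s_F$ and $c_F$, so these parameters agree on faces that share a side, and hence on all faces. Thus $\ker\LL=\M$ and $\Lambda>0$. By symmetry $\Pi x(t)$ is constant, and \eqref{eq:contr} gives the estimate.
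\end{proof}

The hypothesis of \cite{SSP} can also be verified for the original controller. On a regular face with $q$ vertices, that controller is
\begin{equation}\label{eq:old}
u_i=\sum_{m=1}^Nk_m\big[R_m(x_{i+m}-x_i)+R_m^T(x_{i-m}-x_i)\big],\qquad N\le q-2,
\end{equation}
where $R_m$ rotates by $m\pi/q$ about the normal. The following is proved in the appendix.

\begin{proposition}[Rotational Gains]\label{prop:old}
In the setting of the Polyhedron Convergence theorem of \cite{SSP}, the matrix hypothesis holds whenever $k_1\ge\dots\ge k_N>0$ on each face. For general positive gains, the closed loop can be unstable.
\end{proposition}

\subsection{Contraction Rate}

\begin{definition}[Round Mesh]
A mesh is \emph{$\eta$-round} if its faces fit side to side into a closed surface $\Sigma$ and, for some choice of origin and radii with $R/r=\eta$, the following hold. Each ray from the origin meets $\Sigma$ exactly once, $\Sigma$ lies within distance $R$ of the origin, and the plane of each face is at distance at least $r$ from it.
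\end{definition}

A convex polyhedron lying between concentric balls of radii $r$ and $R$ is $(R/r)$-round.

We also need a measure of the shape of a face. Let $D_F(x)=\sum|x_{i+1}-x_i|^2$, summed over the sides of $F$. Cut $F$ into triangles from the mean of its vertices. Let $\tilde x$ be the piecewise affine map that takes the value $x_i$ at $p_i$ and the mean of these values at the center. These maps fit together continuously on $\Sigma$, and $\tilde p$ is the identity. Differentials are measured in the Frobenius norm.

Define $\chi_F$ as the least number $\chi\ge1$ such that $\|G_i\|\le\chi$ for all $i$, $D_F(p)\le\chi\operatorname{area}(F)$, and
\begin{equation}\label{eq:chi}
\min_{s\in\R}\Big\{D_F(x-sp)+\int_F|d\tilde x-s\,d\tilde p|^2\Big\}\le\chi\,Q_F(x)\quad\text{for all }x .
\end{equation}
The left side is a nonnegative quadratic form that vanishes on $\ker Q_F$, so $\chi_F$ is finite. It depends only on the similarity class of $F$. It is bounded on each compact set of convex $q$-gons, since both forms vary continuously and $\ker Q_F$ has constant dimension. Put $\chi=\max_F\chi_F$.

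Inequality \eqref{eq:chi} assigns a scale to each face. Comparing these scales along chains of faces would introduce factors that grow with $n$. The next lemma compares them all at once. Its proof, given in the appendix, adapts the classical duality proof of Korn's inequality \cite{DL}.

\begin{lemma}[Scale Inequality]\label{lem:korn}
Let $\Sigma$ be $\eta$-round. For every $x$ and every $s\in L^2(\Sigma)$, there is a constant $\bar s$ such that
\[
\int_\Sigma(s-\bar s)^2\le\frac32\,\eta^4\int_\Sigma|d\tilde x-s\,d\tilde p|^2 .
\]
\end{lemma}

\begin{theorem}[Contraction Rate]\label{thm:rate}
On an $\eta$-round mesh, the law \eqref{eq:law} has gain $\kappa\le2\chi$ and rate
\[
\Lambda\ge\frac{2\lambda_2}{3\chi^2\eta^4},
\]
where $\lambda_2$ refers to the edge graph. Every symmetric linear law on that graph satisfies $\Lambda\le\kappa\lambda_2$. Thus \eqref{eq:law} maximizes $\Lambda/\kappa$ among these laws to within the factor $3\chi^3\eta^4$.
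\end{theorem}

\begin{proof}
Each edge lies in two faces, so $\kappa\le2\chi$. Given $x$, let $s_F$ attain the minimum in \eqref{eq:chi}, and let $s$ equal $s_F$ on $F$. Put
\[
D=\sum_FD_F(x-s_Fp),\qquad I=\int_\Sigma|d\tilde x-s\,d\tilde p|^2 ,
\]
so that $D+I\le\chi\,x^T\LL x$. Take $\bar s$ from Lemma~\ref{lem:korn}. Applying the variational characterization of $\lambda_2$ to each coordinate of $x-\bar sp$ gives
\begin{align*}
\lambda_2\dist(x,\M)^2&\le\tfrac12\sum_FD_F(x-\bar sp)\le D+\sum_F(s_F-\bar s)^2D_F(p)\\
&\le D+\tfrac32\chi\eta^4I\le\tfrac32\chi^2\eta^4\,x^T\LL x .
\end{align*}
This proves the lower bound.

Now take any symmetric law. Let $f$ be a unit Laplacian eigenvector for $\lambda_2$, and let $c\in\R^3$ be a unit vector orthogonal to $\sum f_ip_i$. Then $x_i=f_ic$ defines a unit vector orthogonal to $\M$. Since $K_{ji}=K_{ij}^T$,
\[
\Lambda\le x^T\LL x=\sum_{\text{edges }ij}(c^TK_{ij}c)(f_i-f_j)^2\le\kappa\lambda_2 .\qedhere
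\]
\end{proof}

\subsection{Large Formations}

Call a family of round meshes \emph{uniform} if $\eta$ is bounded and all faces are congruent to members of a fixed compact set of convex polygons with boundedly many vertices. Examples are the surfaces of growing cubes tiled by unit squares, and of growing regular icosahedra tiled by unit triangles.

A \emph{tree of faces} is a list of faces that covers all robots, in which each face after the first shares exactly two robots with the union of its predecessors, these two being the ends of a side common to it and one predecessor. This is the structure used in \cite{SSP}. In the tiled icosahedra, for instance, the faces on one side of a Hamiltonian cycle form such a tree, and the cycle exists by Whitney's theorem \cite{Whi}. A \emph{tree law} has $\LL=\sum\LL_F$, summed over a tree of faces, where $\LL_F$ is symmetric, involves only the robots of $F$, and vanishes on $\M$. The polyhedral laws of \cite{SSP} are tree laws for all horizons.

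\begin{theorem}[Optimal Order]\label{thm:opt}
For each uniform family there are constants $c_0,C_0>0$ such that the following hold on each member with $n$ vertices.
\begin{enumerate}
\item The law \eqref{eq:law} has $\kappa\le C_0$ and $\Lambda\ge c_0/n$.
\item Every linear law, symmetric or not, in which robots observe only robots on a common face has $\Lambda\le C_0\kappa/n$.
\item Every tree law has $\Lambda\le C_0\max_F\|\LL_F\|/n^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
All implied constants depend only on the family. By \eqref{eq:sv} in the appendix, the radial map from the unit sphere $\Sph$ to $\Sigma$ has singular values of order $R$. The number of faces is therefore of order $R^2$, and by Euler's formula so is $n$. Each face projects to a spherical region with diameter $O(1/R)$ and area of order $R^{-2}$. We obtain a \emph{counting bound}: the number of faces, and hence of vertices, whose projections meet a set $Z\subseteq\Sph$ is $O(R^2)$ times the area of an $O(1/R)$-neighborhood of $Z$.

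1) For $f\in\R^n$, let $\bar f$ be the mean of the interpolant $\tilde f$ transferred to $\Sph$. Then
\[
\sum_i(f_i-\bar f)^2\lesssim\int_\Sigma(\tilde f-\bar f)^2\lesssim R^2\int_\Sigma|d\tilde f|^2\lesssim n\sum_{\text{edges }ij}(f_i-f_j)^2 .
\]
The outer steps hold face by face, by compactness of the set of shapes. The middle step is the Poincar\'e inequality on $\Sph$. Hence $\lambda_2\gtrsim1/n$, and Theorem~\ref{thm:rate} applies.

2) Number the robots in order of the third coordinate of $p_i/|p_i|$. If $i$ and $j$ share a face, all robots numbered between them project into a zone of height $O(1/R)$. The area of a zone is $2\pi$ times its height, so the counting bound gives $|i-j|=O(\sqrt n)$.

Let $\theta_i=2\pi i/n$. Choose a unit vector $c\in\R^3$ orthogonal to both $\sum p_i\cos\theta_i$ and $\sum p_i\sin\theta_i$. The configurations $x_i=c\cos\theta_i$ and $x'_i=c\sin\theta_i$ are orthogonal to $\M$, and $|x|^2+|x'|^2=n$. Therefore
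\[
n\Lambda\le x^T\LL x+x'^T\LL x'=\sum_i\sum_{j\in\N_i}(c^TK_{ij}c)\big(1-\cos(\theta_i-\theta_j)\big).
\]
There are $O(n)$ terms, each of size $O(\kappa/n)$.

3) Link each face after the first to the predecessor with which it shares a side. The resulting tree has bounded degree and order $n$ nodes. We may assume that $n$ is large. Then some link splits the tree into two parts, each with order $n$ faces. The two parts have only two robots in common, the ends $a,b$ of the corresponding side. Let $S$ be the robot set of the first part. Each face in the list introduces a new robot, so both $S$ and $\V\setminus S$ have order $n$ elements.

Set $x_i=p_i-p_a$ on $S$ and $x_i=0$ elsewhere. On faces of the first part, $x$ is a homothet. On faces of the second part it vanishes except at $b$, where $|x_b|=O(1)$. Only $O(1)$ faces contain $b$, so $x^T\LL x=O(\max\|\LL_F\|)$.

By the counting bound, a ball of radius $\epsilon R$ contains $O(1+\epsilon^2n)$ vertices. For a small fixed $\epsilon$, it contains less than half of $S$ and less than half of $\V\setminus S$. Over either set, therefore, $\sum|p_i-c|^2\gtrsim nR^2\gtrsim n^2$ for every $c\in\R^3$. It follows that
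\[
\dist(x,\M)^2\gtrsim\min_s\big((1-s)^2+s^2\big)\,n^2=n^2/2 .
\]
Since $\LL$ is symmetric, $\Lambda\le x^T\LL x/\dist(x,\M)^2$, which proves the claim.
\end{proof}

\begin{remark}[Meaning of the Rate]
The upper bounds concern the best exponent in \eqref{eq:contr}, which is also the quantity in the robustness bound of \cite{SSP}. For symmetric laws it equals the asymptotic decay exponent. A nonsymmetric law may decay faster after a transient.
\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Prescribing the Size}

Size control without a consensus computation is listed as future work in \cite{SSP}. On any mesh, it suffices that two adjacent robots $a,b$ know the desired scale $s^*$, in the spirit of \cite{CA}. They add to \eqref{eq:law} the negative gradient of $\frac12|x_a-x_b-s^*(p_a-p_b)|^2$. In the variable $y=x-s^*p$, the closed loop is the gradient flow of $\frac12(y^T\LL y+|y_a-y_b|^2)$. By Theorem~\ref{thm:main}, this form vanishes only on translations. Hence $x$ converges exponentially to a translate of $s^*p$.

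\subsection{Arbitrary Targets and Sensing Graphs}

We now ask how few measurements suffice if the law need not be symmetric or satisfy $\Lambda>0$. The robots may move in $\R^d$ for any $d\ge2$, so that $\dim\M=d+1$. Call $(\G,p)$ \emph{stabilizable} if some linear law on $\G$ makes every trajectory converge exponentially to a point of $\M$.

For a nonempty set $S\subseteq\V$, let $\partial S$ be the set of robots outside $S$ that are observed from $S$. Call $S$ \emph{closed} if $\partial S=\emptyset$ and \emph{thin} if $|\partial S|=1$. Define
\[
w(S)=\begin{cases}d+1&\text{if $S$ is closed and }|S|\ge2,\\ d&\text{if $S$ is closed and }|S|=1,\\ 1&\text{if $S$ is thin},\\ 0&\text{otherwise},\end{cases}
\]
and consider the condition
\begin{equation}\label{eq:count}
\sum_kw(S_k)\le d+1\quad\text{for every family of disjoint nonempty sets }S_k .
\end{equation}
An \emph{end block} of a connected undirected graph is a block that contains exactly one cut vertex.

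\begin{theorem}[Sensing Requirements]\label{thm:graph}
Let $d\ge2$, and let the target points be distinct.
\begin{enumerate}
\item If $(\G,p)$ is stabilizable, then \eqref{eq:count} holds.
\item If \eqref{eq:count} holds, then $(\G,p)$ is stabilizable for almost every $p$.
\item If $\G$ is undirected, then for every $p$ the pair $(\G,p)$ is stabilizable if and only if $\G$ is connected and has at most $d+1$ end blocks.
\end{enumerate}
\end{theorem}

The proof is in the appendix. It combines diagonal stabilization, used for formations in \cite{LWHF}, with generic hyperplane sections, used for rigidity in \cite{LY}. An undirected 2-rooted graph has at most two end blocks. By contrast, in three dimensions a tree with at most four leaves stabilizes every target, and a tree with five leaves stabilizes none.

\section{Conclusions}\label{sec:concl}

We showed that every convex polyhedron can be formed, up to translation and signed scale, by a contracting cyclic law on its edges whose gains are computed face by face. On uniform meshes this law attains the best order of contraction rate available with bounded gains and sensing within faces. We also characterized the sensing graphs that allow linear stabilization, with a genericity assumption in the directed case.

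Several questions remain. First, the dependence of Theorem~\ref{thm:rate} on $\chi$ and $\eta$ has not been optimized. Second, Theorem~\ref{thm:graph} gives no bound on the rate per unit gain. Third, collision avoidance and internal dynamics are outside the present analysis.

\appendices

\section{Proofs for Section \ref{sec:planar}}

\begin{proof}[Proof of Lemma \ref{lem:area}]
Neither side of \eqref{eq:ineq} depends on normal components, so assume that $x$ lies in the plane of $F$. The vectors $p_1,m_1,\dots,p_q,m_q$ sum to zero, and their directions turn once counterclockwise in steps strictly between $0$ and $\pi$. They are therefore the sides of a convex $2q$-gon. We apply Lemma~\ref{lem:sig} to two polygons with these side directions.

The first polygon $y$ has vertices $y_1^-,y_1^+,\dots,y_q^-,y_q^+$, where
\[
y_i^-=x_i-\alpha_ip_i,\qquad y_i^+=x_{i+1}-\alpha_ip_{i+1}.
\]
Its sides are
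\begin{equation}\label{eq:sides}
y_i^--y_{i-1}^+=(\alpha_{i-1}-\alpha_i)p_i,\qquad y_i^+-y_i^-=\beta_im_i .
\end{equation}
Write $\bar x_i=(x_i+x_{i+1})/2$ and $v_i=x_{i+1}-x_i$. By \eqref{eq:area}, the sides along the $m_i$ contribute to $\A(y)$ the amount
\[
\sum_i[\bar x_i-\alpha_im_i,\ \beta_im_i]=\sum_i[\bar x_i,\ v_i-\alpha_ie_i]=\A(x)-\sum_i\alpha_i[\bar x_i,e_i].
\]
The sides along the $p_i$ contribute
\[
\sum_i(\alpha_{i-1}-\alpha_i)[x_i,p_i]=\sum_i\alpha_i\big([x_{i+1},p_{i+1}]-[x_i,p_i]\big)=\sum_i\alpha_i\big([v_i,m_i]+[\bar x_i,e_i]\big).
\]
Since $[v_i,m_i]=-a_i\alpha_i$, the total is
\begin{equation}\label{eq:ident}
\A(y)=\A(x)-\sum_ia_i\alpha_i^2 .
\end{equation}

The second polygon $z$ has vertices $z_i^-=z_i^+=z_i:=e_i/a_i$. It is the polar of $F$, turned by a right angle, with each vertex repeated. We have
\[
[p_i,z_{i-1}]=[p_i,z_i]=[m_i,z_i]=1 .
\]
In particular $z_i-z_{i-1}$ is parallel to $p_i$, so $z$ has the required side directions. These identities, \eqref{eq:area} and \eqref{eq:sides} give
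\[
\A(z)=a^\circ>0,\qquad \A(z,y)=-\sum_i(\alpha_{i-1}-\alpha_i+\beta_i)=-\sum_i\beta_i .
\]
Lemma~\ref{lem:sig} and \eqref{eq:ident} now yield \eqref{eq:ineq}. If equality holds and $\beta=0$, then $y$ is a multiple of $z$ with $\A(z,y)=0$. All sides of $y$ then vanish, so the $\alpha_i$ agree.
\end{proof}

\section{Proofs for Section \ref{sec:poly}}

\begin{proof}[Proof of Proposition \ref{prop:old}]
Write \eqref{eq:old} as $u=-\LL_Fx$. The matrix $\LL_F$ is symmetric and is diagonalized by the Fourier modes $l=0,\dots,q-1$. In the normal direction its eigenvalues are $2\sum k_m(1-\cos(2\pi ml/q))$, which are positive for $l\ne0$. Identify the plane of the face with $\mathbb C$, and put $\theta=\pi/(2q)$ and $b=2l+1$. The in-plane eigenvalues are
\begin{equation}\label{eq:eig}
2\sum_{m=1}^Nk_m\big(\cos2m\theta-\cos2mb\theta\big).
\end{equation}
They vanish for $l=0$ and $l=q-1$. Together with normal translation, these modes span the regular polygon subspace assigned to the face in \cite{SSP}.

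We show that \eqref{eq:eig} is positive for odd $b$ with $3\le b\le2q-3$. By Abel summation, it suffices to treat gains equal to $1$ for $m\le M$ and to $0$ afterwards, where $1\le M\le q-2$. With $a=2M+1$, the Dirichlet kernel formula reduces the claim to
\begin{equation}\label{eq:trig}
\sin(a\theta)\sin(b\theta)>\sin\theta\,\sin(ab\theta).
\end{equation}
As $a,b$ are odd, both sides are unchanged by $a\mapsto2q-a$ and by $b\mapsto2q-b$. So assume $3\le a,b\le q$. If $ab\theta\ge\pi$, the left side is at least $4ab\theta^2/\pi^2\ge4\theta/\pi>\sin\theta$. If $ab\theta<\pi$, use the expansion $\log(\sin t/t)=-\sum_{j\ge1}c_jt^{2j}$ on $(0,\pi)$, in which all $c_j>0$. Then \eqref{eq:trig} follows from $a^{2j}+b^{2j}<1+(ab)^{2j}$.

Each $\LL_F$ is thus positive semidefinite, and its kernel is the subspace of its face. The kernel of the sum $\LL$ is the intersection of these subspaces, which is the formation subspace of \cite{SSP}. Hence $V\LL V^T\succ0$ for their constraint matrix $V$.

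For the last claim, take a hexagonal face with $N=4$ and $b=3$. The coefficient of $k_4$ in \eqref{eq:eig} is $-3$. If $k_4$ is large and all other gains are fixed, $\LL$ has a negative eigenvalue.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:korn}]
Parametrize $\Sigma$ by $\xi(\omega)=\rho(\omega)\omega$ for $\omega\in\Sph$, and put $g=1/\rho$. Over a face with outer normal $\nu$ whose plane is at distance $h\ge r$, we have $g=\nu^T\omega/h$. Hence $g^2+|\nabla g|^2=h^{-2}$, and the singular values of $d\xi$ are
\begin{equation}\label{eq:sv}
\rho\qquad\text{and}\qquad\sqrt{\rho^2+|\nabla\rho|^2}=\rho^2/h .
\end{equation}
Their ratio is at most $\eta$, and their product is at most $R^3/r$. Transfer $\tilde x$ and $s$ to the sphere, and put $E=d\tilde x-s\,d\xi$. With $\|\cdot\|$ denoting the $L^2$ norm on $\Sph$, we get for any constant $\bar s$
\begin{equation}\label{eq:transfer}
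\|E\|^2\le\eta\int_\Sigma|d\tilde x-s\,d\tilde p|^2,\qquad \int_\Sigma(s-\bar s)^2\le\frac{R^3}r\,\|s-\bar s\|^2 .
\end{equation}

Let $\psi$ be smooth on $\Sph$. Define the $\R^3$-valued maps $v=\omega\times\nabla\psi$ and $\phi=gv$. Since $v\perp\omega$, we have $\phi\cdot d\xi=v\cdot d\omega$. Taking exterior derivatives over each face gives
\[
\sum_{k=1}^3d\phi^k\wedge d\xi^k=(\Delta\psi)\,\mathrm{vol}.
\]
The maps $\phi$ and $\tilde x$ are Lipschitz, so $\int d\phi^k\wedge d\tilde x^k=0$ by Stokes' theorem. Therefore
\begin{equation}\label{eq:dual}
\int_{\Sph}s\,\Delta\psi=-\sum_k\int_{\Sph}d\phi^k\wedge E^k\le\|d\phi\|\,\|E\| .
\end{equation}

Splitting $dv$ into tangential and normal parts gives $|dv|^2=|\nabla^2\psi|^2+|\nabla\psi|^2$. Bochner's identity on $\Sph$ then gives $\|dv\|=\|\Delta\psi\|$. The first nonzero eigenvalue of $-\Delta$ is $2$, so $\|v\|^2\le\frac12\|\Delta\psi\|^2$. Pointwise,
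\[
|d\phi|^2\le\big(g|dv|+|\nabla g||v|\big)^2\le r^{-2}\big(|dv|^2+|v|^2\big).
\]
Thus $\|d\phi\|^2\le\frac3{2r^2}\|\Delta\psi\|^2$. The functions $\Delta\psi$ are dense among the $L^2$ functions of mean zero. If $\bar s$ is the spherical mean of $s$, then \eqref{eq:dual} gives $\|s-\bar s\|^2\le\frac3{2r^2}\|E\|^2$. Combining this with \eqref{eq:transfer} proves the lemma.
\end{proof}

\section{Proofs for Section \ref{sec:ext}}

Let $U_i\subset\R^{dn}$ consist of the configurations supported on robot $i$. Let $Y_i$ consist of those supported on $\{i\}\cup\N_i$ with $\sum_jx_j=0$, and put $W_i=Y_i\cap p^\perp$. Write $U_S,Y_S,W_S$ for the sums over $i\in S$. A matrix $\LL$ defines a linear law on $\G$ exactly when the $d$ rows of each robot $i$ lie in $W_i$. Also, $x\perp W_i$ exactly when $x$ agrees with a homothet on $\{i\}\cup\N_i$. Put
\[
\delta(S)=\dim(U_S\cap W_S^\perp).
\]
An \emph{allocation} is a list of integers $0\le\mu_i\le d$ with sum $d+1$, and $\mu(S)=\sum_{i\in S}\mu_i$. In the law constructed below, robot $i$ moves in only $d-\mu_i$ directions.

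\begin{lemma}[Stabilization]\label{lem:stab}
If an allocation satisfies $\delta(S)\le\mu(S)$ for all $S$, then $(\G,p)$ is stabilizable.
\end{lemma}

\begin{proof}
Create $\ell=dn-d-1$ indices, of which robot $i$ owns $d-\mu_i$, and let $o(j)$ be the owner of $j$. Consider matrices $B,C$ with columns $b_j\in U_{o(j)}$ and $c_j\in W_{o(j)}$. We claim that for each $l\le\ell$, the leading principal minor of $C^TB$ of order $l$ is not identically zero.

For $I\subseteq\{1,\dots,l\}$, let $P_I$ be the orthogonal projection onto $W_{o(I)}$. If $I'\subseteq I$ and $S'=o(I')$, then $P_{I'}=P_{I'}P_I$, so
\[
\dim P_IU_{S'}\ge\dim P_{I'}U_{S'}=d|S'|-\delta(S')\ge d|S'|-\mu(S')\ge|I'| .
\]
By Theorem~\ref{thm:rado}, the vectors $P_Ib_j$, $j\in I$, are independent for some choice of the $b_j$, and hence for almost every choice. Fix a choice that works for all $I$, and put $B_l=[b_1,\dots,b_l]$. Then
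\[
\dim B_l^TW_{o(I)}=\operatorname{rank}(P_IB_l)\ge|I|\quad\text{for all }I.
\]
A second application of Theorem~\ref{thm:rado} gives $c_j\in W_{o(j)}$ such that $B_l^Tc_1,\dots,B_l^Tc_l$ are independent. This proves the claim.

The minors are polynomials on a vector space, so some pair $B,C$ makes all of them nonzero. Take $\Gamma$ from Theorem~\ref{thm:ff} for $M=C^TB$, and set $\LL=B\Gamma C^T=\sum_j\Gamma_{jj}b_jc_j^T$. This is a linear law on $\G$. The vector $z=\Gamma C^Tx$ obeys $\dot z=-\Gamma C^TBz$ and decays exponentially. Since $\dot x=-Bz$, the state converges exponentially to a point of $\ker C^T$. This kernel contains $\M$ and has dimension $d+1$, so it equals $\M$.
\end{proof}

\begin{lemma}[Allocation]\label{lem:alloc}
If \eqref{eq:count} holds, then some allocation satisfies $\mu(S)\ge w(S)$ for all nonempty $S$.
\end{lemma}

\begin{proof}
Since $2d>d+1$, any two closed sets intersect, and their intersection is closed. So there is a least closed set $Z$. The function $|\partial S|=\big|\bigcup_{i\in S}(\{i\}\cup\N_i)\big|-|S|$ is submodular. This gives the following rule.

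$(*)$ If two thin sets intersect, and neither their union nor their intersection is closed, then their intersection is thin.

\emph{Case $Z=\{v\}$.} The set $\V\setminus\{v\}$ is thin. By \eqref{eq:count}, any two thin sets that avoid $v$ intersect, and by $(*)$ their intersection is thin. All such sets therefore contain a common robot $v'$. Put $\mu_v=d$ and $\mu_{v'}=1$. Every thin set contains $v$ or $v'$. A closed set $S\ne\{v\}$ contains both, because $S\setminus\{v\}$ is thin.

\emph{Case $|Z|\ge2$.} By \eqref{eq:count}, each thin set $S$ meets $Z$. Since $\partial(S\cap Z)\subseteq\partial S$, the set $S\cap Z$ is thin or equals $Z$. It suffices to find $Z'\subseteq Z$ with $2\le|Z'|\le d+1$ that meets every minimal thin subset of $Z$. Any positive integers on $Z'$ with sum $d+1$ then form the required allocation.

If the minimal thin subsets of $Z$ are pairwise disjoint, there are at most $d+1$ of them. Choose a robot in each, and add robots of $Z$ if fewer than two were chosen.

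Otherwise two distinct minimal thin sets $S_1,S_2\subset Z$ intersect. By $(*)$ and minimality, any such pair has union $Z$. Choose $v_1\in Z\setminus S_1$ and $v_2\in Z\setminus S_2$. These robots are distinct, with $v_1\in S_2$ and $v_2\in S_1$. Any other minimal thin set $S\subset Z$ meets some $S_k$. Then $S\cup S_k=Z$, so $v_k\in S$. Hence $Z'=\{v_1,v_2\}$ works.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graph}]
1) A stabilizing law has $\ker\LL=\M$, so the linear relations among its rows form a space of dimension $d+1$. The $d|S|$ rows of a set $S$ are supported on $S\cup\partial S$ and annihilate the homothets restricted to that set. These restrictions form a space of dimension $d+1$, or $d$ if $|S\cup\partial S|=1$. Counting dimensions shows that the rows of $S$ satisfy at least $w(S)$ independent relations. Relations from disjoint sets are independent, which gives \eqref{eq:count}.

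2) Take $\mu$ from Lemma~\ref{lem:alloc}. By Lemma~\ref{lem:stab}, it suffices to prove $\delta(S)\le\mu(S)$ for each fixed $S$ and almost every $p$. With $T=\V\setminus S$, we have $\delta(S)=dn-\dim(U_T+W_S)$.

Apply Theorem~\ref{thm:lov} to the nonzero spaces among $U_T$ and $Y_i$, $i\in S$, and take a minimizing partition. Within each part, the supports of the spaces form a connected hypergraph, since otherwise splitting the part would lower the sum. We bound the contribution of each part to $\dim(U_T+W_S)$.

If $T\ne\emptyset$, one part consists of $U_T$ and the $Y_i$ with $i$ in some set $S_0$. By connectedness, its span contains $U_{T\cup S_0}$. For almost every $p$ we have $U_T\not\subseteq p^\perp$, so replacing $U_T\cap p^\perp$ by $U_T$ restores the unit subtracted in Theorem~\ref{thm:lov}. This part contributes at least $d|T\cup S_0|$.

Any other part corresponds to a set $S_k\subseteq S$. By connectedness, it contributes
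\[
\dim Y_{S_k}-1=d|S_k|+d|\partial S_k|-d-1\ge d|S_k|-w(S_k).
\]
Here a closed $S_k$ has at least two robots, because its members have neighbors. Finally, treat each robot of $S$ with $Y_i=\{0\}$ as a further set $S_k$. It is a closed singleton and contributes $0=d-w(S_k)$. Summing the contributions gives
\[
\delta(S)\le\sum_{k\ge1}w(S_k)\le\mu(S).
\]

3) A disconnected graph has two disjoint closed sets and violates \eqref{eq:count}. Let $\G$ be connected, so that $\V$ is the only closed set. The non-cut vertices of each end block form a thin set, and these sets are disjoint. Conversely, a thin set $S$ with $\partial S=\{v\}$ is a union of components of $\G-v$. Either it contains the non-cut vertices of an end block, or $S=\V\setminus\{v\}$. In the second case, a disjoint family that contains $S$ has at most two members. Thus \eqref{eq:count} holds exactly when there are at most $d+1$ end blocks. By part 1), this condition is necessary.

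For sufficiency, take $\mu$ from Lemma~\ref{lem:alloc} and any target with distinct points. Let $x\in U_S\cap W_S^\perp$, and let $S'$ be a component of the subgraph induced by $S$. For each $i\in S'$, the configuration $x$ agrees with a homothet on $\{i\}\cup\N_i$. For adjacent $i,j\in S'$, both neighborhoods contain $i$ and $j$, so the two homothets coincide. Hence $x$ agrees with a single homothet on $S'\cup\partial S'$, and this homothet vanishes on $\partial S'$. The homothets that vanish on $\partial S'$ form a space of dimension $w(S')$. Summing over the components gives $\delta(S)\le\sum w(S')\le\mu(S)$, and Lemma~\ref{lem:stab} applies.
\end{proof}

\end{document}
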